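\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\bR}{\mathbb R}

\title{Convergence of the Chebyshev-filtered\\ Self-consistent Field Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

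\begin{document}
\maketitle

\begin{abstract}
The Chebyshev-filtered self-consistent field iteration (CheFSI) solves the
Kohn--Sham equations with one polynomial filter per step instead of a
diagonalization. It has been used for twenty years and is the prototype of
polynomial-filtered optimization methods, but a convergence proof has been
lacking. We give one for simple density mixing and any fixed polynomial degree.
If the mixing parameter is small and the interval damped by the filter starts far
enough above the Ritz values, then the residuals are square summable from every
starting point, and the iterates converge when the interaction is analytic. No
convexity, eigenvalue gap or hypothesis on the subspaces is needed. Generically,
the limit solves the full equations up to an error governed by the occupation of
the last computed state. For arbitrary parameters we find a necessary and
sufficient condition for linear stability, and we show that the step counts due to
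the mixing and to the filter add instead of multiplying. Finally, the lag of the
subspace acts as momentum. For an insulator with gap $g$ and a convex interaction
of strength $L$, CheFSI with a suitable filter needs $O(\sqrt{L/g})$ steps per
digit near the solution, whereas exact diagonalization with the best mixing
parameter can need order $L/g$.
\end{abstract}

\section{Introduction}
Electronic structure calculations lead to eigenvalue problems in which the matrix
depends on its own lowest eigenvectors. They are usually solved by the
self-consistent field (SCF) iteration, which diagonalizes the Hamiltonian, forms
a new density from the eigenvectors, and mixes it with the old density. For large
systems the diagonalization dominates the cost.

Zhou, Saad, Tiago and Chelikowsky \cite{zstc} observed that the diagonalization
can be dropped. Their method, CheFSI, multiplies the previous subspace once by a
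Chebyshev polynomial of the current Hamiltonian and performs a Rayleigh--Ritz
step. None of the later eigenvalue problems is actually solved, yet in practice
the number of SCF steps changes little. The method is now standard in
finite-difference, finite-element and discontinuous Galerkin codes
\cite{rescu,mg,dg}. Li, Liu, Wen and Yuan \cite{llwy} carried the idea over to
convex low-rank matrix optimization.

The theory is far behind. Convergence results for SCF
\cite{cl,lwwy,lwwuy,ckl} assume exact eigenvectors. Saad \cite{saad} studies
subspace iteration for a matrix that is perturbed at every step, but does not
treat the feedback from the subspace to the matrix. The closest analysis of a
coupled iteration is that of \cite{llwy}. It requires convexity, a uniform
eigenvalue gap, and that the computed subspace never becomes nearly orthogonal to
a wanted eigenvector. The degree must also grow like $\log k$, or exceed a constant
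determined by a linear rate of the exact method. In that approach the filter is a
source of error which has to be made small. To our knowledge, no convergence
theorem was known for CheFSI itself.

\subsection{Our Contribution}
We treat the filter as a part of the dynamics, and obtain the following results.
\begin{enumerate}
\item CheFSI converges globally for every fixed degree, including degree one,
under explicit conditions on the mixing parameter and the filter interval
(Theorem \ref{thm:global}). The energy may be nonconvex, eigenvalues may cross,
and the initial subspace is arbitrary. Generically, every state missed by the
limit lies above the last computed level, up to a multiple of the occupation of
that level (Theorem \ref{thm:aufbau}).
\item For all parameters we determine exactly when a solution is linearly stable,
and we bound the rate (Theorem \ref{thm:local}). One range of mixing parameters
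serves all degrees. If the filter is applied twice, CheFSI is stable whenever
exact SCF is (Corollary \ref{cor:all}).
\item Filtering can be better than diagonalizing, even if diagonalization were
free. For insulators it reduces the worst-case number of steps per digit from
order $L/g$ to order $\sqrt{L/g}$ (Theorem \ref{thm:acc} and Example
\ref{ex:rate}).
\end{enumerate}

The main new tool is Lemma \ref{lem:robust}: a filter built for one Hamiltonian is
a descent step for every other Hamiltonian, up to an error \emph{quadratic} in
their difference. We combine it with a penalized form of the Harris functional
\cite{harris}. The use of convexity in the mixing step comes from the optimal
damping algorithm \cite{oda}. Convergence of the whole sequence follows the
\L{}ojasiewicz argument of \cite{ama}, and the exclusion of unstable limits
follows the strategy of \cite{lee}. The local analysis extends that of exact SCF
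in \cite{ckl}. The acceleration is of heavy-ball type \cite{polyak}, and the filter
plays a role similar to a level shift \cite{sh}.

Two limitations should be stated. We consider simple mixing only, not Anderson or
Pulay mixing. Moreover, \cite{zstc} starts the damped interval at the largest Ritz
value. Our local results allow an arbitrarily small margin above that value, but
the global results need a large one. Example \ref{ex:fail} shows that they fail
without some restriction on the filter.

\subsection{Organization}
Section \ref{sec:alg} describes the model and the method. Section \ref{sec:conv}
contains the theorems and their proofs. The choice of parameters is discussed in
Section \ref{sec:impl}, examples showing sharpness are given in Section
\ref{sec:ex}, and Section \ref{sec:concl} lists what remains open.

\subsection{Notation}
We write $\cS^n$ for the real symmetric $n\times n$ matrices, with
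$\ip{A}{B}=\tr(AB)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or
the spectral norm of a matrix, and $H-t$ means $H-tI$. The letter $U$ denotes a
$p$-dimensional subspace of $\bR^n$, and $P$ is its orthogonal projector. The
eigenvalues of the compression of $M\in\cS^n$ to $U$ are the Ritz values
$\lambda_1(M,U)\le\dots\le\lambda_p(M,U)$. Null sets of subspaces refer to the
rotation invariant measure.

\section{Polynomial Filtered Self-consistent Field Iteration}\label{sec:alg}
\subsection{The Chebyshev-filtered Subspace Update}
Fix a degree $d\ge1$, a width $w>0$ and a margin $\gamma>0$. Let $T_d$ be the
Chebyshev polynomial of the first kind. For $H\in\cS^n$ with
$\lambda_{\max}(H)-\lambda_{\min}(H)\le w$, the update of $U$ is
\begin{equation}\label{eq:filter}
U^+=\psi(H)U,\qquad \psi(x)=T_d\Big(1+\frac{2(a-x)}{w}\Big),\qquad
a=\lambda_p(H,U)+\gamma .
\end{equation}
The spectrum of $H$ lies in $(-\infty,a+w]$. We have $|\psi|\le1$ on $[a,a+w]$ and
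$\psi>1$ on $(-\infty,a)$. A nonzero vector of $U$ has Rayleigh quotient below
$a$, so it has a component along an eigenvalue below $a$. Hence $\psi(H)$ is
injective on $U$ and $\dim U^+=p$.

The filter enters the global analysis through two numbers,
\begin{equation}\label{eq:seta}
s=\min\Big\{\gamma,\frac{\sqrt{\gamma(\gamma+w)}}{d}\Big\},\qquad
\eta=1-\frac1{T_d(1+2\gamma/w)}\ge\frac{2d^2\gamma}{w+2d^2\gamma}.
\end{equation}
The inequality follows from $T_d(1+y)\ge1+d^2y$ for $y\ge0$.

\subsection{The CheFSI Method}
Let $1\le N\le p<n$ be integers, and let
$\cK=\{D\in\cS^n:0\preceq D\preceq I,\ \tr D=N\}$ be the set of density matrices.
The discretized Kohn--Sham problem at temperature $\theta>0$ is
\begin{equation}\label{eq:ks}
F^*=\min_{D\in\cK}F(D),\qquad F(D)=F_0(D)+G(\cA D),\qquad
F_0(D)=\ip{H_c}{D}+\theta S(D).
\end{equation}
Here $H_c$ is the core Hamiltonian, $S(D)=\tr(D\log D+(I-D)\log(I-D))$, the linear
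map $\cA:\cS^n\to\bR^m$ gives the density, and $G$ is the Hartree and
exchange-correlation energy. The Hamiltonian of a density $\rho$ is
$H(\rho)=H_c+\cA^*\nabla G(\rho)$. The following assumption is in force throughout.

\begin{assumption}\label{as}
\begin{enumerate}[(i)]
\item $\ip{D}{(\cA^*y)^2}\le\|y\|^2$ for all $D\in\cK$ and $y\in\bR^m$.
\item $\nabla G$ is $L$-Lipschitz, $L>0$, on an open convex set $\cD\supset\cA\cK$.
\item $\lambda_{\max}(H(\rho))-\lambda_{\min}(H(\rho))\le w$ for all $\rho\in\cD$.
\end{enumerate}
\end{assumption}

Part (i) is only a normalization of $\cA$. It holds for $\cA=\mathrm{diag}$ and
for the identity map, which covers Hartree--Fock models. It implies
$\|\cA^*y\|\le\|y\|$. Part (ii) is the smoothness hypothesis of
\cite{lwwy,lwwuy}, and (iii) defines $w$. Nothing is assumed about the iterates.

Let $\cK(U)$ be the set of $D\in\cK$ with range in $U$, and put
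\begin{equation}\label{eq:phi}
\varphi(M,U)=\min_{D\in\cK(U)}\ \ip{M}{D}+\theta S(D).
\end{equation}
The minimizer is $D(M,U)=\sum_{i\le p}f_iu_iu_i^T$, where $(\lambda_i,u_i)$ are
the Ritz pairs. If $p>N$, the occupations are $f_i=f(\lambda_i)$ with
$f(x)=(1+e^{(x-\mu)/\theta})^{-1}$, and $\mu$ is fixed by $\sum_if_i=N$. Note that
$\log f$ is $1/\theta$-Lipschitz. If $p=N$, then $D(M,U)=P$ and $f_i=1$. This is the
zero-temperature method, and in that case $\theta$ may be given any positive value
in our results. The function $\varphi$ is real analytic. It depends only on the
Ritz values, and it is nondecreasing in each of them.

Given $\rho^0\in\cD$, a subspace $U^0$ and a mixing parameter $\alpha\in(0,1]$,
CheFSI computes
\begin{align}
U^{k+1}&=\psi_k(H^k)U^k, & H^k&=H(\rho^k),\label{eq:c1}\\
\rho^{k+1}&=\rho^k+\alpha r^k, & r^k&=\cA D(H^k,U^{k+1})-\rho^k,\label{eq:c2}
\end{align}
where $\psi_k$ is the filter \eqref{eq:filter} for $(H^k,U^k)$. A step costs $d+1$
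products of $H^k$ with an $n\times p$ matrix. The densities stay in the convex
hull of $\rho^0$ and $\cA\cK$, which is a compact subset of $\cD$. By \emph{exact
SCF} we mean \eqref{eq:c2} with $U^{k+1}$ spanned by the $p$ lowest eigenvectors
of $H^k$.

\begin{definition}
A pair $(\rho,U)$ is \emph{self-consistent} if $U$ is invariant under $H(\rho)$
and $\rho=\cA D(H(\rho),U)$. We then denote the eigenpairs of $H(\rho)$ on
$U^\perp$ by $(\lambda_j,u_j)$, with $\lambda_{p+1}\le\dots\le\lambda_n$. The pair
is an \emph{Aufbau pair} if the gap $g=\lambda_{p+1}-\lambda_p$ is positive.
\end{definition}

\section{Convergence Analysis}\label{sec:conv}
\subsection{Preliminary}
One scalar function governs both the global and the local behavior.

\begin{definition}
For $t<a$ and $t\ne x\le a+w$, the \emph{stiffness} of the filter is
\[
\sigma(t,x)=(x-t)\,\frac{\psi(t)+\psi(x)}{\psi(t)-\psi(x)} .
\]
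\end{definition}

\begin{lemma}\label{lem:cheb}
For such $t$ and $x$, let $\ell=a-t$, $q=\psi(x)/\psi(t)$ and $\eta_t=1-1/\psi(t)$.
\begin{enumerate}[(i)]
\item $\sigma(t,x)\ge\min\{\ell,\sqrt{\ell(\ell+w)}/d\}$.
\item If $x>t$, then $\sigma(t,x)\ge\min\{x,a\}-t$ and
$|q|\le1-\eta_t\min\{1,(x-t)/\ell\}$.
\item $(1-q^2)(x-t)\ge\eta_t\,q^2(x-t)^2/(\ell+|x-t|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All roots of $\psi$ are real and exceed $a$. Hence $\psi$ is decreasing, convex
and log-concave on $(-\infty,a]$. The formula $T_d(\cosh v)=\cosh dv$ gives
\begin{equation}\label{eq:zeta}
\zeta:=-\frac{\psi'(t)}{\psi(t)}
=\frac{d\sqrt{1-\psi(t)^{-2}}}{\sqrt{\ell(\ell+w)}}\le\frac d{\sqrt{\ell(\ell+w)}} .
\end{equation}
We distinguish three cases.

If $x<t$, then $0<\log q\le\zeta(t-x)$, so
$\sigma=(t-x)\coth(\frac12\log q)\ge2/\zeta$.

If $t<x\le a$, then $0<q<1$ and $1-q\le\zeta(x-t)$, so
$\sigma\ge\max\{x-t,1/\zeta\}$.

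If $x>a$, let $c=(\psi(t)-1)/\ell$. Convexity gives $c\ge|\psi'(a)|$, and
$|\psi'|\le|\psi'(a)|$ on $[a,a+w]$ because $|T_d'|\le d^2=T_d'(1)$ on $[-1,1]$.
Thus $0<\psi(t)-\psi(x)\le c(x-t)$. Since $\psi(t)+\psi(x)\ge c\ell$, we get
$\sigma\ge\ell$.

This proves (i) and the first part of (ii). The second part holds because $\psi$
lies below its chord on $[t,a]$, and $|\psi|\le1$ on $[a,a+w]$. For $x>t$, part
(iii) follows from (ii) and $1-q^2\ge q^2(1-|q|)$. For $x<t$, convexity gives
$q\ge1+\eta_t(t-x)/\ell$, and (iii) follows from $q^2-1\ge q^2(1-1/q)$.
\end{proof}

Since $(1-q^2)(x-t)=\sigma(t,x)(1-q)^2$, the matrix $Q=\psi(H)/\psi(t)$ satisfies
\begin{equation}\label{eq:form}
Q(H-t)Q\preceq(H-t)-\min\Big\{\ell,\frac{\sqrt{\ell(\ell+w)}}d\Big\}(I-Q)^2 .
\end{equation}
The minimum is at least $s$ if $\ell\ge\gamma$, and at least $s/2$ if
$\ell\ge\gamma/2$.

The next lemma is the usual bound on the density response, applied inside a fixed
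subspace.

\begin{lemma}\label{lem:resp}
At $y=0$, the function $y\mapsto\varphi(M+\cA^*y,U)$ has gradient $\cA D(M,U)$ and
a Hessian $-\chi_0$ with $0\preceq\chi_0\preceq I/\theta$. For all $D\in\cK(U)$,
\begin{equation}\label{eq:gap}
\ip MD+\theta S(D)\ge\varphi(M,U)+\frac\theta2\|\cA D-\cA D(M,U)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The gradient is read off from \eqref{eq:phi}. If $p=N$, then $\chi_0=0$. Otherwise
put $\xi_{ij}=u_i^T(\cA^*y)u_j$ and $b_{ij}=-f[\lambda_i,\lambda_j]>0$, where the
brackets denote a divided difference. The Daleckii--Krein formula
\cite[Chapter V]{bhatia} and the constraint $\sum_i f_i=N$ give
\[
y^T\chi_0y=\sum_{i,j\le p}b_{ij}\xi_{ij}^2
-\frac{(\sum_ib_{ii}\xi_{ii})^2}{\sum_ib_{ii}}\ge0 .
\]
Since $\log f$ is $1/\theta$-Lipschitz and the logarithmic mean is at most the
arithmetic mean, $b_{ij}\le(f_i+f_j)/(2\theta)$. By Assumption \ref{as}(i),
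\begin{equation}\label{eq:chi0}
y^T\chi_0y\le\frac1\theta\sum_{i,j\le p}f_i\xi_{ij}^2\le\frac{\|y\|^2}\theta .
\end{equation}
This holds for every $M$. Therefore the left side of \eqref{eq:gap} is at least
\[
\varphi(M+\cA^*y,U)-y^T\cA D\ge
\varphi(M,U)+y^T(\cA D(M,U)-\cA D)-\frac{\|y\|^2}{2\theta},
\]
and maximizing over $y$ gives \eqref{eq:gap}.
\end{proof}

\subsection{Global convergence analysis for CheFSI}
We first measure the progress of one update \eqref{eq:filter}. Let
$(\lambda_i,u_i)$ and $f_i$ be the Ritz pairs and occupations of $(H,U)$. Let
$v_1,\dots,v_p$ be the orthonormal basis of $U^+$ obtained by applying the
Gram--Schmidt process to $\psi(H)u_1,\dots,\psi(H)u_p$. Define the eigenvector
residual
\[
\cR(H,U)=\sum_{i=1}^pf_i\,\big\|\big(a-\lambda_i+|H-\lambda_i|\big)^{-1/2}
(H-\lambda_i)v_i\big\|^2 .
\]
The weight plays the role of an $H^{-1}$ norm. It satisfies
$a-\lambda_i+|H-\lambda_i|\preceq(\gamma+2w)I$.

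\begin{lemma}\label{lem:prog}
The decrease $\Delta=\varphi(H,U)-\varphi(H,U^+)$ satisfies
\[
\Delta\ge\eta\,\cR(H,U)\qquad\text{and}\qquad
\Delta\ge s\sum_{i=1}^pf_i\|(I-P)v_i\|^2 .
\]
\end{lemma}
\begin{proof}
Using $\sum_if_iv_iv_i^T$ as a trial matrix in \eqref{eq:phi} gives
$\Delta\ge\sum_if_i\,v_i^T(\lambda_i-H)v_i$. Fix $i$ and let
$Q=\psi(H)/\psi(\lambda_i)$. Then $v_i=Qx$ for some
$x\in\mathrm{span}(u_1,\dots,u_i)$. As $x^T(H-\lambda_i)x\le0$, we have
\[
v_i^T(\lambda_i-H)v_i\ge x^T(I-Q^2)(H-\lambda_i)x .
\]
Since $a-\lambda_i\ge\gamma$, Lemma \ref{lem:cheb}(iii) gives the first bound. By
\eqref{eq:form}, the right side is also at least
$s\|x-v_i\|^2\ge s\|(I-P)v_i\|^2$.
\end{proof}

The density lags behind the subspace, so the filter is always built from the wrong
Hamiltonian. The next lemma shows that this costs only a second-order term.

\begin{lemma}\label{lem:robust}
For every $y\in\bR^m$,
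\[
\varphi(H+\cA^*y,U^+)\le\varphi(H+\cA^*y,U)+\frac6s\|y\|^2 .
\]
\end{lemma}
\begin{proof}
Write $\cA^*y=X+X'$, where $X$ is obtained by clipping the eigenvalues of $\cA^*y$
to $[-s/4,s/4]$. Then $X^2\preceq(\cA^*y)^2$. Also $|X'|\preceq(\cA^*y)^2/s$,
because $|x|-s/4\le x^2/s$. Assumption \ref{as}(i) gives
\begin{equation}\label{eq:clip}
\ip D{X^2}\le\|y\|^2,\qquad|\ip D{X'}|\le\|y\|^2/s\qquad\text{for all }D\in\cK .
\end{equation}
Fix $i\le p$ and let $t=\lambda_i(H+X,U)$. Then
$t\le a-\gamma+s/4\le a-\gamma/2$. Put $Q=\psi(H)/\psi(t)$ and $E=Q-I$. Expanding
$X=(Q-E)X(Q-E)$ yields
\[
QXQ=X+EXQ+QXE-EXE\preceq X+\Big(\frac s4E^2+\frac4sQX^2Q\Big)+\frac s4E^2 .
\]
By \eqref{eq:form}, $Q(H-t)Q\preceq H-t-\frac s2E^2$. Adding the two inequalities,
we obtain
\[
Q\Big(H+X-\frac4sX^2-t\Big)Q\preceq H+X-t .
\]
The right side is nonpositive on an $i$-dimensional subspace of $U$, and $Q$ maps
this subspace injectively into $U^+$. The min-max principle gives
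$\lambda_i(H+X-\frac4sX^2,U^+)\le t$. This holds for every $i$, so
\[
\varphi\Big(H+X-\frac4sX^2,U^+\Big)\le\varphi(H+X,U).
\]
By \eqref{eq:phi} and \eqref{eq:clip}, the left side is at least
$\varphi(H+\cA^*y,U^+)-5\|y\|^2/s$, and the right side is at most
$\varphi(H+\cA^*y,U)+\|y\|^2/s$.
\end{proof}

We can now prove the global result. Its conditions involve neither the spectrum of
the Hamiltonian nor the starting point. For any degree they hold once $\alpha$ is
small and $\gamma$ is large.

\begin{theorem}\label{thm:global}
Let $\kappa=8(\theta+L)^2/\theta$ and suppose that
\begin{equation}\label{eq:cond}
\alpha\le\min\Big\{\frac12,\frac\theta{4L}\Big\},\qquad s\ge\frac{48\kappa}\alpha .
\end{equation}
Take any $\rho^0\in\cD$, any $U^0$ and any $D^0\in\cK(U^0)$, and put
$\cE=F(D^0)-F^*+\kappa\|\cA D^0-\rho^0\|^2$. Then
\begin{equation}\label{eq:sums}
\sum_{k=0}^\infty\|r^k\|^2\le\frac{4\cE}{\alpha\theta},\qquad
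\sum_{k=0}^\infty\cR(H^k,U^k)\le\Big(1+\frac{2L}{\alpha\theta}\Big)\frac\cE\eta ,
\end{equation}
and every limit point of $(\rho^k,U^k)$ is self-consistent. If $G$ is real
analytic, the whole sequence converges.
\end{theorem}
\begin{proof}
Define
\begin{align}
\Phi(\rho,U)&=\min_{D\in\cK(U)}\Big\{F_0(D)+G(\rho)+\nabla G(\rho)^T(\cA D-\rho)
+\frac\kappa2\|\cA D-\rho\|^2\Big\}\label{eq:primal}\\
&=G(\rho)-\nabla G(\rho)^T\rho+\max_y\Big\{\varphi(H(\rho)+\cA^*y,U)-y^T\rho
-\frac{\|y\|^2}{2\kappa}\Big\}.\label{eq:dual}
\end{align}
The two forms agree by the minimax theorem, and their optimizers satisfy
$y=\kappa(\cA D-\rho)$. Let
$\Psi(\rho,U)=G(\rho)-\nabla G(\rho)^T\rho+\varphi(H(\rho),U)$. This is
\eqref{eq:primal} without the penalty, so $\Psi\le\Phi$. Since $\kappa\ge L$,
Assumption \ref{as}(ii) gives $\Phi\ge F^*$ and $\Phi(\rho^0,U^0)\le F^*+\cE$.

Fix $k$. Let $\hat D$ attain \eqref{eq:primal} at $(\rho^k,U^{k+1})$, and write
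\[
e=e^k=\cA\hat D-\rho^k,\qquad r=r^k,\qquad D^+=D(H^k,U^{k+1}),\qquad
V^k=\nabla G(\rho^k).
\]

\emph{The filter step.} The maximizer of \eqref{eq:dual} at $(\rho^k,U^{k+1})$ is
$y=\kappa e$. Using the same $y$ at $(\rho^k,U^k)$ and applying Lemma
\ref{lem:robust}, we find
\begin{equation}\label{eq:fstep}
\Phi(\rho^k,U^{k+1})-\Phi(\rho^k,U^k)\le\frac{6\kappa^2}s\|e\|^2
\le\frac{\alpha\kappa}8\|e\|^2 .
\end{equation}

\emph{The mixing step.} The matrix $D'=(1-\alpha)\hat D+\alpha D^+$ lies in
$\cK(U^{k+1})$, and $\cA D'-\rho^{k+1}=(1-\alpha)e$. Insert it in
\eqref{eq:primal} at $(\rho^{k+1},U^{k+1})$. The convexity of $F_0$ and the
smoothness of $G$ give
\begin{align*}
\Phi(\rho^{k+1},U^{k+1})-\Phi(\rho^k,U^{k+1})
&\le\alpha\big[F_0(D^+)-F_0(\hat D)+(V^k)^T(r-e)\big]+\frac{L\alpha^2}2\|r\|^2\\
&\qquad+(1-\alpha)(V^{k+1}-V^k)^Te-\frac{\alpha\kappa}2\|e\|^2 .
\end{align*}
By \eqref{eq:gap}, the bracket is at most
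$-\frac\theta2\|r-e\|^2\le-\frac\theta2\|r\|^2+\theta\|r\|\|e\|$. Since
$L\alpha\le\theta/4$ and $\|V^{k+1}-V^k\|\le L\alpha\|r\|$, the right side is at
most
\[
\alpha\Big[-\frac{3\theta}8\|r\|^2+(\theta+L)\|r\|\|e\|-\frac\kappa2\|e\|^2\Big]
\le-\alpha\Big[\frac\theta4\|r\|^2+\frac\kappa4\|e\|^2\Big].
\]
Together with \eqref{eq:fstep}, this yields
\begin{equation}\label{eq:Phi}
\Phi(\rho^{k+1},U^{k+1})\le\Phi(\rho^k,U^k)
-\frac{\alpha\theta}4\|r^k\|^2-\frac{\alpha\kappa}8\|e^k\|^2 .
\end{equation}
Summation proves the first bound in \eqref{eq:sums}.

\emph{The eigenvector residuals.} Let
$\Delta_k=\varphi(H^k,U^k)-\varphi(H^k,U^{k+1})$. Then
\[
\Psi(\rho^k,U^k)-\Delta_k=\Psi(\rho^k,U^{k+1})=F_0(D^+)+G(\rho^k)+(V^k)^Tr
\ge F^*-\frac L2\|r\|^2 .
\]
Using $D^+$ as a trial matrix at $\rho^{k+1}$ gives
\begin{equation}\label{eq:Psi}
\Psi(\rho^{k+1},U^{k+1})\le F_0(D^+)+G(\rho^{k+1})+(1-\alpha)(V^{k+1})^Tr
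\le\Psi(\rho^k,U^k)-\Delta_k+L\alpha\|r\|^2 .
\end{equation}
As $\alpha\le1/2$, these two displays imply
$\sum_k\Delta_k\le\cE+\frac L2\sum_k\|r^k\|^2$. Lemma \ref{lem:prog} now gives the
second bound in \eqref{eq:sums}.

In the rest of the proof, $c$ and $C$ denote positive constants independent of
$k$. All occupations are at least $(N/p)e^{-w/\theta}$, so Lemma \ref{lem:prog}
implies
\begin{equation}\label{eq:move}
\|P^{k+1}-P^k\|^2+\|(I-P^{k+1})H^kP^{k+1}\|^2\le C\Delta_k .
\end{equation}
Since $\Delta_k\to0$ and $r^k\to0$, every limit point is self-consistent.

\emph{Convergence of the sequence.} Let $G$ be analytic. The maximand in
\eqref{eq:dual} is analytic and strongly concave in $y$, so
$\cL=\Phi+\frac\theta{8L}\Psi$ is analytic. Put $\cL_k=\cL(\rho^k,U^k)$ and
$\varepsilon_k^2=\|r^k\|^2+\|e^k\|^2+\Delta_k$. By \eqref{eq:Phi} and
\eqref{eq:Psi}, $\cL_k-\cL_{k+1}\ge c\varepsilon_k^2$.

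At $(\rho^k,U^{k+1})$, the $\rho$-gradients of $\Phi$ and $\Psi$ are
$(\nabla^2G-\kappa)e^k$ and $\nabla^2G\,r^k$. The $U$-gradient of $\varphi(M,U)$
has norm at most $C\|(I-P)MP\|$. By \eqref{eq:move}, both
$\|\nabla\cL(\rho^k,U^k)\|$ and the length of the $k$-th step are therefore at most
$C\varepsilon_k$.

Let $\cL_\infty=\lim_k\cL_k$. If some $\cL_k$ equals $\cL_\infty$, the sequence is
eventually constant. Otherwise we use the \L{}ojasiewicz inequality
$|\cL-\cL_\infty|^{1-\beta}\le C\|\nabla\cL\|$, which holds near a limit point for
some $\beta\in(0,1)$; see \cite{ama}. For an iterate in that neighborhood,
\[
(\cL_k-\cL_\infty)^\beta-(\cL_{k+1}-\cL_\infty)^\beta\ge c\,\varepsilon_k .
\]
The left side telescopes. A late enough iterate close to the limit point is thus
followed by a path of finite length that stays in the neighborhood. Hence the
sequence converges.
\end{proof}

\subsection{Local analysis for CheFSI}
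In this subsection $d$, $\gamma$ and $\alpha$ are arbitrary, and $G$ is twice
continuously differentiable. Let $\cT$ be the map
$(\rho^k,U^k)\mapsto(\rho^{k+1},U^{k+1})$. Fix a self-consistent pair. It is a
fixed point of $\cT$, and we evaluate $K=\nabla^2G$, $\chi_0$ and $\psi$ there.
For $i\le p<j$ define
\[
c_{ij}=\tfrac12\cA(u_iu_j^T+u_ju_i^T),\qquad
\Theta_{ij}=\frac{\psi(\lambda_j)}{\psi(\lambda_i)},\qquad
\tau_{ij}=-\frac{\psi[\lambda_i,\lambda_j]}{\psi(\lambda_i)}>0 .
\]
Note that $1-\Theta_{ij}=\tau_{ij}(\lambda_j-\lambda_i)$. Let $W$ be the matrix
whose columns are the vectors $\sqrt{2f_i\tau_{ij}}\,c_{ij}$, followed by the $m$
columns of $\chi_0^{1/2}$. Let $\Theta$ be the diagonal matrix with entries
$\Theta_{ij}$, followed by $m$ zeros. Set $B=W^TKW$.

\begin{lemma}\label{lem:lin}
In local coordinates centered at the fixed point, $\cT$ is a linear map $J$ plus a
remainder whose Lipschitz constant tends to zero on shrinking balls. A number
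$z\notin\{0,1-\alpha\}$ is an eigenvalue of $J$ if and only if
\[
\Pi(z)=(z-1+\alpha)(zI-\Theta)+\alpha zB
\]
is singular.
\end{lemma}
\begin{proof}
With $a$ as an independent variable, the step is a $C^1$ function of $(\rho,U,a)$.
It fixes the self-consistent pair for every nearby $a$, so its $a$-derivative
vanishes there. Since $a$ is a Lipschitz function of $(\rho,U)$, the first claim
follows, and $J$ can be computed with $\psi$ frozen.

Write a nearby subspace as the span of the vectors $u_i+\sum_{j>p}Z_{ij}u_j$. Let
$h$ be the perturbation of $\rho$. It changes $u_j^THu_i$ by $c_{ij}^TKh$. To first
order, the Daleckii--Krein formula gives
\[
Z_{ij}^+=\Theta_{ij}Z_{ij}-\tau_{ij}\,c_{ij}^TKh .
\]
Because $U$ is invariant, $Z^+$ changes the compressed Hamiltonian only at second
order. The output density therefore changes by
$-\chi_0Kh+\sum2f_iZ^+_{ij}c_{ij}$. Let $x$ have the entries
$\sqrt{2f_i/\tau_{ij}}\,Z_{ij}$, followed by $m$ auxiliary entries. Then
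\[
x^+=\Theta x-W^TKh,\qquad h^+=(1-\alpha)h+\alpha Wx^+ .
\]
The auxiliary entries of $x$ have no effect on the next iterate, so they add only
zero eigenvalues. For $z\ne1-\alpha$, the eigenvalue equations are equivalent to
$h=\alpha zWx/(z-1+\alpha)$ and $\Pi(z)x=0$.
\end{proof}

Let $\varrho$ be the spectral radius of $J$. We call the pair \emph{linearly
stable} if $\varrho<1$. By Lemma \ref{lem:lin}, CheFSI then converges locally with
any rate larger than $\varrho$. At an Aufbau pair, Lemma \ref{lem:cheb}(ii) with
$t=\lambda_p$ gives
\begin{equation}\label{eq:delta}
\delta:=1-\max|\Theta_{ij}|\ge\eta\min\{1,g/\gamma\}>0 .
\end{equation}
We may therefore define two positive semidefinite response matrices,
\begin{align*}
\chi&=W(I-\Theta)^{-1}W^T
=\chi_0+\sum_{i\le p<j}\frac{2f_i}{\lambda_j-\lambda_i}\,c_{ij}c_{ij}^T,\\
\chi_d&=W(I+\Theta)^{-1}W^T
=\chi_0+\sum_{i\le p<j}\frac{2f_i}{\sigma(\lambda_i,\lambda_j)}\,c_{ij}c_{ij}^T .
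\end{align*}
The products $\chi K$ and $\chi_dK$ have real eigenvalues. By first-order
perturbation theory, exact SCF has the Jacobian $(1-\alpha)I-\alpha\chi K$. It is
linearly stable if and only if $\lambda_{\min}(\chi K)>-1$ and
$\lambda_{\max}(\chi K)<2/\alpha-1$. Put
$\nu=\min\{1,1+\lambda_{\min}(\chi K)\}$. This number does not depend on the
filter or on $\alpha$, and it equals $1$ when $G$ is convex.

\begin{theorem}\label{thm:local}
An Aufbau pair is linearly stable for CheFSI if and only if
\begin{equation}\label{eq:crit}
\lambda_{\min}(\chi K)>-1\qquad\text{and}\qquad
\lambda_{\max}(\chi_dK)<\frac2\alpha-1 .
\end{equation}
If $\nu>0$ and $\lambda_{\max}(\chi_dK)\le1/\alpha-1/2$, then
\begin{equation}\label{eq:rate}
\frac1{1-\varrho}\le\frac4\nu\Big(\frac1\alpha+\frac1\delta\Big).
\end{equation}
\end{theorem}
\begin{proof}
We have $\Pi(1)=\alpha(I-\Theta+B)$ and $\Pi(-1)=(2-\alpha)(I+\Theta)-\alpha B$.
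The matrices $(I\mp\Theta)^{-1/2}B(I\mp\Theta)^{-1/2}$ have the same nonzero
eigenvalues as $\chi K$ and $\chi_dK$, respectively. Thus \eqref{eq:crit} says
that $\Pi(1)\succ0$ and $\Pi(-1)\succ0$. For real $z$ the matrix $\Pi(z)$ is
symmetric, and it is positive definite when $|z|$ is large. If \eqref{eq:crit}
fails, it is therefore singular at some real $z$ with $|z|\ge1$.

Conversely, assume \eqref{eq:crit}, and let $\Pi(z)x=0$ for a complex unit vector
$x$. Then $z$ is a root of the real monic quadratic $\omega(z)=x^*\Pi(z)x$. With
$\vartheta=x^*\Theta x$, we have $\omega(\pm1)>0$ and
$|\omega(0)|=(1-\alpha)|\vartheta|\le1-\delta$. By the Schur--Cohn test, both
roots lie in the open unit disc.

Under the hypotheses of \eqref{eq:rate},
\[
\omega(1)\ge\alpha\nu(1-\vartheta),\qquad
\omega(-1)\ge(1-\alpha/2)(1+\vartheta)\ge\delta/2 .
\]
Nonreal roots satisfy $|z|^2=\omega(0)$, so $1-|z|\ge\delta/2$. For real roots
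$z_2\le z_1$ we have $1+z_2=\omega(-1)/(1+z_1)\ge\delta/4$, and
\[
\frac1{1-z_1}\le\frac1{1-z_1}+\frac1{1-z_2}=1+\frac{1-\omega(0)}{\omega(1)}
\le1+\frac{\alpha+(1-\vartheta)}{\alpha\nu(1-\vartheta)}
\le1+\frac1\nu\Big(\frac1\delta+\frac1\alpha\Big).
\]
These bounds give \eqref{eq:rate}, which the possible eigenvalues $0$ and
$1-\alpha$ also respect.
\end{proof}

The term $1/\delta$ in \eqref{eq:rate} is the number of filters per digit for one
\emph{linear} eigenvalue problem. Solving such a problem in every SCF step would
multiply it by $1/\alpha$. In CheFSI the two are only added. It remains to check
that a low degree does not force a small $\alpha$.

\begin{corollary}\label{cor:all}
An Aufbau pair with $\nu>0$ is linearly stable for every $d\ge1$ in each of the
following cases.
\begin{enumerate}[(i)]
\item $p=N$, $\gamma\ge g$ and $\alpha<2g/(g+2L)$.
\item $p>N$ and $\alpha<2/(1+L\bar\chi)$, where
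$\bar\chi=1/\theta+15pf_p/(N\min\{\gamma,g\})$.
\item The filter is $\psi^2$, and exact SCF is linearly stable with the same
$\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\xi_{ij}=u_i^T(\cA^*y)u_j$. By \eqref{eq:chi0} and Assumption \ref{as}(i),
\begin{equation}\label{eq:chid}
y^T\chi_dy\le\frac1\theta\sum_{i,j\le p}f_i\xi_{ij}^2
+\sum_{i\le p<j}\frac{2f_i\xi_{ij}^2}{\sigma(\lambda_i,\lambda_j)},\qquad
\sum_{i\le p}\sum_{j\le n}f_i\xi_{ij}^2\le\|y\|^2 ,
\end{equation}
where the term with $1/\theta$ is absent if $p=N$. Lemma \ref{lem:cheb}(ii) gives
$\sigma(\lambda_i,\lambda_j)\ge\lambda_p-\lambda_i+\min\{\gamma,g\}$.

In case (i) it follows that $\|\chi_d\|\le2/g$.

In case (ii), the first sum and the terms with $\lambda_p-\lambda_i\ge2\theta$
contribute at most $\|y\|^2/\theta$ in total. The other terms have
$2f_i\le2\exp(2)f_p\le15f_p$. Moreover
$\sum_{i\le p}\sum_j\xi_{ij}^2\le(p/N)\|y\|^2$, since $(N/p)P\in\cK$. Hence
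$\|\chi_d\|\le\bar\chi$. In both cases \eqref{eq:crit} follows from $\|K\|\le L$.

In case (iii), the proofs of Lemma \ref{lem:lin} and Theorem \ref{thm:local} apply
unchanged to $\psi^2$, and now $\Theta\succeq0$. Thus
$\Pi(-1)\succeq(2-\alpha)(I-\Theta)-\alpha B$. This matrix is positive definite
because $\lambda_{\max}(\chi K)<2/\alpha-1$.
\end{proof}

The stiffness can be much larger than the gap. By \eqref{eq:crit}, CheFSI then
tolerates mixing parameters for which exact SCF is unstable. Balancing the two
terms of \eqref{eq:rate} turns this into an acceleration.

\begin{theorem}\label{thm:acc}
Consider an Aufbau pair with $p=N$, $\nu>0$ and $g\le L\le w$. Choose
\[
\gamma=\sqrt{Lg},\qquad d=\big\lceil\sqrt{w/\gamma}\,\big\rceil,\qquad
\alpha=\tfrac15\sqrt{g/L}.
\]
Then
\[
\frac1{1-\varrho}\le\frac{26}\nu\sqrt{\frac Lg},\qquad
\frac{d+1}{1-\varrho}\le\frac{78}\nu\sqrt{\frac wg}\Big(\frac Lg\Big)^{1/4}.
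\]
\end{theorem}
\begin{proof}
We have $g\le\gamma\le L\le w$ and $\sqrt{w/\gamma}\le d\le2\sqrt{w/\gamma}$. Thus
$s\ge\gamma/2$ and $\eta\ge2/3$. Lemma \ref{lem:cheb}(i) and \eqref{eq:chid} give
$\|\chi_d\|\le4/\gamma$, so
\[
\lambda_{\max}(\chi_dK)\le4L/\gamma\le5L/\gamma-1/2=1/\alpha-1/2 .
\]
By \eqref{eq:delta}, $1/\delta\le\frac32\sqrt{L/g}$. Now apply \eqref{eq:rate} and
$d+1\le3\sqrt{w/\gamma}$.
\end{proof}

The first bound counts SCF steps per digit. The second counts block products per
digit. For convex $G$, it exceeds the Chebyshev cost $\sqrt{w/g}$ of a single
linear eigenvalue problem only by a factor of order $(L/g)^{1/4}$.

\subsection{Analysis of the limit}
A self-consistent subspace need not contain the lowest states, and no method based
only on filtering can leave an exactly invariant subspace. We show that limits
which miss a low state are exceptional.

\begin{lemma}\label{lem:avoid}
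Let $G$ be $C^2$ and $\alpha\le\min\{1/2,\theta/(4L)\}$. For almost every
$\gamma>0$, the starting points from which CheFSI converges to a self-consistent
pair with $\varrho>1$ form a null set.
\end{lemma}
\begin{proof}
We first show that preimages of null sets under $\cT$ are null. The map $\cT$ is
the composition of the locally Lipschitz maps \eqref{eq:c1} and \eqref{eq:c2}. By
the area formula \cite{eg}, it suffices that both have an invertible derivative
almost everywhere. Each changes only one of the variables $\rho$ and $U$.

The $\rho$-derivative of \eqref{eq:c2} is $(1-\alpha)I-\alpha\chi_0\nabla^2G$. It
is invertible because $\alpha\|\chi_0\nabla^2G\|\le1/4$.

For \eqref{eq:c1}, fix a point $(\rho,U)$ at which the locally Lipschitz function
$\lambda_p(H(\rho),U)$ is differentiable. Almost every point has this property,
and it does not involve $\gamma$. The squared Jacobian determinant with respect to
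$U$ is then an analytic function of $\gamma\in(0,\infty)$. As $a\to\infty$, the
matrix $a^{-d}\psi(H)$ tends to a nonzero multiple of $I$, and its $a$-derivative
tends to zero. Hence the squared determinant tends to $1$, and it vanishes for at
most countably many $\gamma$. By Fubini's theorem, for almost every $\gamma$ it is
nonzero at almost every point.

Next consider a self-consistent pair with $\varrho>1$. Split the tangent space as
$E_1\oplus E_2$, where $E_1\ne\{0\}$ is the spectral subspace of $J$ for $|z|>1$
and $E_2$ is the complementary one. For some $\epsilon>0$ and suitable norms, $J$
expands $E_1$ by at least $1+3\epsilon$ and has norm at most $1+\epsilon$ on
$E_2$. Use the maximum of the two norms, and take a closed ball on which the
remainder in Lemma \ref{lem:lin} is $\epsilon$-Lipschitz.

Suppose that two orbits stay in this ball, and that their difference $(h_1,h_2)$
satisfies $\|h_1\|\ge\|h_2\|$. One step later,
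$\|h_1^+\|\ge(1+2\epsilon)\|h_1\|\ge\|h_2^+\|$. By induction the difference grows
without bound unless it is zero. So the closed set of points whose orbits stay in
the ball meets each translate of $E_1$ at most once, and it is null.

The interiors of countably many such balls cover all self-consistent pairs with
$\varrho>1$. An orbit converging to one of these pairs eventually stays in one of
the balls. Its starting point thus lies in a countable union of iterated preimages
of null sets.
\end{proof}

\begin{theorem}\label{thm:aufbau}
Let $G$ be real analytic. For almost every $\gamma$ satisfying \eqref{eq:cond} and
almost every $(\rho^0,U^0)$, CheFSI converges to a self-consistent pair $(\rho,U)$
with
\begin{equation}\label{eq:aufbau}
\lambda_{p+1}\ge\lambda_p-2Lf_p .
\end{equation}
If $p>N$, the limiting density matrix $D$ satisfies the full Kohn--Sham equation
up to
\[
\big\|D-f\big(H(\cA D)\big)\big\|\le f_p\exp(2Lf_p/\theta).
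\]
\end{theorem}
\begin{proof}
The sequence converges by Theorem \ref{thm:global}. We have $\|c_{ij}\|\le1$, since
$c_{ij}^Ty=u_i^T(\cA^*y)u_j\le\|y\|$. The diagonal entry of $\Pi(1)$ for
$(i,j)=(p,p+1)$ is therefore at most
\[
\alpha\tau_{p,p+1}\,(\lambda_{p+1}-\lambda_p+2Lf_p).
\]
If \eqref{eq:aufbau} fails, this entry is negative. Then $\Pi(z)$ is singular for
some real $z>1$, and Lemma \ref{lem:avoid} excludes such a limit. Finally,
$f(H(\rho))-D=\sum_{j>p}f(\lambda_j)u_ju_j^T$, and $\log f$ is
$1/\theta$-Lipschitz.
\end{proof}

\section{Implementation Details}\label{sec:impl}
\subsection{Choice of the Interval and the Degree}
Let $\Gamma=48\kappa/\alpha$. For a prescribed degree, any margin
$\gamma\ge d\Gamma$ gives $s\ge\Gamma$, as required in \eqref{eq:cond}. A more
efficient choice is $\gamma=2\Gamma$ and $d=\lceil\sqrt{w/\gamma}\,\rceil$. Then
$s\ge\Gamma$ and $\eta\ge2/3$. The bounds \eqref{eq:sums} then depend only on $L$,
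$\theta$, $\alpha$ and $\cE$, and the spectral width enters only through the cost
$O(1+\sqrt{w/\Gamma})$ of a step. These constants are worst-case values. Near a
solution, \eqref{eq:crit} is the relevant condition.

\subsection{Choice of the Subspace Dimension}
It is common practice to enlarge $p$ until the last occupation $f_p$ is
negligible. Theorem \ref{thm:aufbau} justifies this test. Once $2Lf_p\le\theta$, no
state missed by a generic limit would have had an occupation above $3f_p$. By
Corollary \ref{cor:all}(ii), a small $f_p$ also brings the admissible range of
$\alpha$ close to $(0,2\theta/(\theta+L))\cap(0,1]$, whatever the degree.

\section{Examples}\label{sec:ex}
In all three examples $p=N=1$ and $G(\rho)=\frac L2\|\rho\|^2$. The set $\cD$ is
the open ball of radius $2$, and $w\ge L$ is large enough for Assumption \ref{as}.

\begin{example}[Acceleration]\label{ex:rate}
Let $H_c=\Diag(0,g,g)$ with $0<g\le L$, and let $\cA D=(2D_{12},D_{33})$. The ground
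state is the first coordinate axis, with $\rho=0$, $\chi=\Diag(2/g,0)$ and
$\nu=1$. The Jacobian of exact SCF has the eigenvalues $1-\alpha(1+2L/g)$ and
$1-\alpha$. It is stable exactly when $\alpha<2g/(g+2L)$, which is the range in
Corollary \ref{cor:all}(i). For every $\alpha$, its spectral radius exceeds $1-g/L$.

CheFSI attains $1-\varrho\ge\frac1{26}\sqrt{g/L}$ by Theorem \ref{thm:acc}, and
this order cannot be improved. Indeed, $J$ has the eigenvalues $1-\alpha$ and
$\vartheta=\psi(g)/\psi(0)$. Condition \eqref{eq:crit} forces
$\alpha L<\sigma(0,g)<2g/(1-\vartheta)$. Every stable choice of $d$, $\gamma$ and
$\alpha$ therefore has $(1-\varrho)^2\le\alpha(1-\vartheta)<2g/L$.
\end{example}

\begin{example}[The condition on the filter]\label{ex:fail}
Let $n=2$, $H_c=0$ and $\cA D=(D_{11}-D_{22},2D_{12})$. Let $\alpha\le1/2$ and take
$\theta=2L$. Theorem \ref{thm:global} gives convergence when $s\ge1728L/\alpha$.

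Suppose instead that $d^2\gamma\ge\gamma+w$ and $s<L/(2\alpha)$. Every
self-consistent pair has $\lambda_1=L$ and $\lambda_2=-L$. Convexity of $\psi$,
\eqref{eq:zeta} and $\psi(L)\ge3$ give $\Theta_{12}\ge1+L/s$. The roots of the first
diagonal entry of the diagonal matrix $\Pi(z)$ have the product
$(1-\alpha)\Theta_{12}>1$. Hence $\varrho>1$ at every self-consistent pair. By
Lemma \ref{lem:prog}, only such pairs can be limits. Lemma \ref{lem:avoid} shows
that, for almost every such $\gamma$, CheFSI fails to converge from almost every
starting point. Thus, for $p=N$, the order $L/\alpha$ of the requirement on $s$ is
optimal. In particular, decreasing $\alpha$ with a fixed filter can destroy
convergence.
\end{example}

\begin{example}[The bound on missed states]
Let $H_c=\Diag(0,b)$ with $0<b<2L$, and let $\cA D=2D_{12}$. The second coordinate
axis is self-consistent with $\rho=0$, and $\lambda_2=\lambda_1-b$. Write
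$\sigma=\sigma(b,0)$, so that $\Theta_{12}=(\sigma+b)/(\sigma-b)$. The first
diagonal entry $\omega(z)$ of $\Pi(z)$ satisfies
\[
\omega(1)=\alpha\tau_{12}(2L-b),\quad
\omega(-1)=(1+\Theta_{12})\Big(2-\alpha-\frac{2\alpha L}\sigma\Big),\quad
\omega(0)=(1-\alpha)\Theta_{12}.
\]
Under \eqref{eq:cond} we have $\alpha\sigma>4L$. Then $\omega(\pm1)>0$ and
$0<\omega(0)<1$, so this excited state attracts an open set of starting points.
Letting $b\to2L$ shows that the constant $2$ in \eqref{eq:aufbau} is sharp.
\end{example}

\section{Conclusion}\label{sec:concl}
A single Chebyshev filter per step is enough to solve the discretized Kohn--Sham
equations, and it does not have to approximate a diagonalization. What matters is
the stiffness of the filter. A large stiffness gives global convergence without
convexity or a gap. The same quantity replaces the excitation energies in the
exact stability criterion, and this is why filtering can converge in fewer steps
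than diagonalizing.

Two questions remain open. The first is whether many guard vectors restore generic
global convergence when the margin is small and the degree is high. Example
\ref{ex:fail} does not decide this, because its subspace is too small to represent
the minimizer. The second is the behavior of CheFSI under Anderson mixing.

\end{document}
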